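\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,bm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section} \numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\bl}{{\bm\lambda}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\lem}{\overset{m}{\leq}}
\newcommand{\lew}{\overset{w}{\leq}}

\begin{document}

\title{On the limits of stochastic comparisons of\\ largest order statistics in the scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{n:n}^{\lambda}$ and $X_{n:n}^{\theta}$ be the maxima of two samples of
independent random variables from a scale model. The baseline $F$ is assumed to
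have a smooth positive density on $(0,\infty)$ and to satisfy the three
monotonicity conditions of Kochar and Torrado (2015). If $\bt$ majorizes $\bl$,
the maxima are known to be ordered in reverse hazard rate. It is shown that
their P--P plots, as $n$ and the parameters vary, are dense among those of
\emph{all} reverse hazard rate ordered pairs if and only if all moments of $F$
are finite. The worst error of approximation with $n$ components is found up to
absolute constants. For generalized gamma baselines with power parameter at most
one, its exact order is $1/\log\log n$. We also measure the failure of the
likelihood ratio and hazard rate orders. For $n\geq3$ the likelihood ratio is
increasing up to the factor $n-1$, which is best possible for each such $F$ with
all moments finite. For exponential components the worst ratio of hazard rates
is $e^{-1}\log n+O(1)$.
\end{abstract}

\section{Introduction}

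Let $F$ be a distribution function on $(0,\infty)$ with density $f$ and reverse
hazard rate $r=f/F$. In the scale model with baseline $F$, one observes
independent random variables $X_{\lambda_1},\ldots,X_{\lambda_n}$ with
distribution functions $F(\lambda_it)$. Their maximum $X_{n:n}^{\lambda}$ is the
lifetime of a parallel system. Extending a theorem of \cite{Khaledi:2011},
\cite{KT:2015} proved that $X_{n:n}^{\lambda}\leq_{rh}X_{n:n}^{\theta}$ when
$\bt$ weakly majorizes $\bl$, provided that $tr(t)$ is decreasing and
$t^2r'(t)$ is increasing. They then asked whether this conclusion can be
strengthened. With the third condition that $tr'(t)/r(t)$ is decreasing, they
obtained the likelihood ratio order for certain multiple-outlier vectors. Here
we keep their three conditions and find how much stronger a conclusion is
possible for general majorized vectors.

Positive results on the likelihood ratio order place further restrictions on the
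vectors. Two components are treated by \cite{Dykstra:1997} and \cite{TK:2015},
multiple-outlier models by \cite{ZB:2012} and \cite{TK:2015}, and comparisons
with a homogeneous sample by \cite{Fang:2016}. For general $n$, \cite{WZ:2016}
and \cite{Wang:2018} replace majorization by the $d$-larger and $q$-larger
orders. Some restriction is needed, since \cite{Boland:1994} showed that even
the hazard rate order can fail for three exponential components with majorized
rates. Further counterexamples appear in \cite{TK:2015} and
\cite{Masoumifard:2019}. The negative results known to us are of this kind: they
exclude one order by means of particular vectors. They do not say how large the
failure can be, or whether some order between the reverse hazard rate and
likelihood ratio orders survives.

We answer both questions for baselines that have a twice continuously
differentiable positive density on $(0,\infty)$ and satisfy the three conditions
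above. We call such baselines \emph{admissible}. Put
\begin{equation}
\nu_n=\frac{n\,t_nr(t_n)}{t_1r(t_1)},\qquad\text{where } F(t_n)=e^{-1/n}.
\label{nu}
\end{equation}
Our main result, Theorem \ref{main}, says that the P--P plot of an arbitrary
reverse hazard rate ordered pair of continuous distributions is within L\'evy
distance $45/(1+\log\nu_n)$ of the plot of two maxima with majorized vectors of
length $n$. It also says that $45$ cannot be replaced by a number below $1/800$,
for any admissible $F$ and any $n$. The sequence $\nu_n$ tends to infinity
exactly when $F$ has all moments. In that case majorization implies no closed
property of the P--P plot, valid for all $n$, beyond the consequences of the
reverse hazard rate order.

For fixed $n$ a quantitative form of the likelihood ratio order does survive.
For admissible $F$, the likelihood ratio never falls by more than the factor $n$
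under weak majorization, or $n-1$ under majorization with $n\geq3$. Both
constants are sharp for each admissible $F$ with all moments. For the other
admissible baselines the best constant is $n^{o(1)}$, and it is bounded exactly
when the tail is asymptotically Pareto. We also give an exact formula for the
worst ratio of hazard rates under weak majorization.

The main example is the generalized gamma distribution $GG(\beta,\alpha)$, with
density
\begin{equation*}
f(t)=\frac{\beta}{\Gamma(\alpha/\beta)}\,t^{\alpha-1}e^{-t^{\beta}},\qquad t>0.
\end{equation*}
It is admissible for $0<\beta\leq1$ and $\alpha>0$. In this range the error of
approximation has exact order $1/\log\log n$, and the worst ratio of hazard
rates has exact order $\log n$. In the Weibull case $\alpha=\beta\leq1$ the
latter is $e^{-1}\log n+O(1)$.

Section \ref{sec:def} contains the definitions and two elementary lemmas. The
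optimality of the reverse hazard rate order is proved in Section \ref{sec:rh}.
Section \ref{sec:lr} deals with the likelihood ratio order and Section
\ref{sec:hr} with the hazard rate order.

\section{Basic definitions}
\label{sec:def}

The words \emph{increasing} and \emph{decreasing} are meant in the weak sense.
Scale parameters are always positive, and $x_{(1)}\leq\cdots\leq x_{(n)}$ are
the ordered coordinates of a vector ${\bm x}$. Our references for majorization
and stochastic orders are \cite{Marshall:2011} and \cite{Shaked:2007}.

\begin{definition}
We write ${\bm x}\lew{\bm y}$, and say that ${\bm y}$ weakly majorizes
${\bm x}$, if $\sum_{i\leq j}x_{(i)}\geq\sum_{i\leq j}y_{(i)}$ for
$j=1,\ldots,n$. If equality also holds for $j=n$, we write ${\bm x}\lem{\bm y}$
and say that ${\bm y}$ majorizes ${\bm x}$.
\end{definition}

\begin{definition}
Let $X$ and $Y$ have distribution functions $G_1$ and $G_2$, and put
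$\bar G_i=1-G_i$. We write
\begin{itemize}
\item[a)] $X\leq_{rh}Y$ if $G_2(s)G_1(t)\leq G_2(t)G_1(s)$ for all $s\leq t$;
\item[b)] $X\leq_{hr}Y$ if the same holds with $\bar G_i$ in place of $G_i$;
\item[c)] $X\leq_{lr}Y$ if the same holds with densities in place of $G_i$.
\end{itemize}
These are the reverse hazard rate, hazard rate and likelihood ratio orders.
\end{definition}

Each of these orders is a property of the P--P plot
$t\mapsto(G_1(t),G_2(t))$; see \cite{Lehmann:1992} for this point of view. We
parametrize the plot by the average of its coordinates.

\begin{definition}
A \emph{path} is a pair $P=(u,v)$ of increasing functions from $[0,1]$ to
$[0,1]$ with $u(z)+v(z)=2z$. The path of two continuous distribution functions
$G_1,G_2$ is given by $u(z)=G_1(t)$ and $v(z)=G_2(t)$, where
$t\in[-\infty,\infty]$ solves $G_1(t)+G_2(t)=2z$. The distance between
$P=(u,v)$ and $\hat P=(\hat u,\hat v)$ is
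\begin{equation*}
\rho(P,\hat P)=\max_z|u(z)-\hat u(z)|=\max_z|v(z)-\hat v(z)|.
\end{equation*}
We denote by $\mathcal R$ the set of paths with $v(z)u(z')\leq v(z')u(z)$ for
all $z\leq z'$.
\end{definition}

Thus $\rho$ is the L\'evy distance between P--P plots. The set $\mathcal R$ is
closed, and $X\leq_{rh}Y$ exactly when the path of $G_1,G_2$ lies in
$\mathcal R$. Every member of $\mathcal R$ arises in this way, with $G_1=u$ and
$G_2=v$. Taking $z'=1$ shows that $v(z)\leq z\leq u(z)$ on $\mathcal R$.

\begin{definition}
A distribution function $F$ on $(0,\infty)$ is \emph{admissible} if its density
is positive and twice continuously differentiable, $tr(t)$ and $tr'(t)/r(t)$ are
decreasing, and $t^2r'(t)$ is increasing.
\end{definition}

The three monotonicity conditions are those of Theorems 4.2 and 4.6 in
\cite{KT:2015}. For an admissible $F$, put
\begin{equation*}
\Lambda(t)=-\log F(t),\qquad \psi(t)=tr(t)=-t\Lambda'(t),\qquad
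\kappa(t)=-\frac{t\psi'(t)}{\psi(t)}.
\end{equation*}
Since $(t^2r')'=t\psi''$ and $\kappa=-1-tr'/r$, the function $\psi$ is
decreasing and convex, and $\kappa$ is nonnegative and increasing. Let
$\gamma=\lim_{t\to\infty}\kappa(t)$, which may be infinite. As $\Lambda$ is a
decreasing bijection of $(0,\infty)$, we may define
\begin{equation*}
\sigma(y)=\psi(\Lambda^{-1}(y)),\qquad \ell(y)=\sigma(y)/y\qquad(y>0),
\end{equation*}
and we set $\sigma(0)=0$. In this notation (\ref{nu}) reads
$\nu_n=\ell(1/n)/\ell(1)$.

Let $F_\lambda$, $f_\lambda$ and $h_\lambda$ be the distribution function,
density and hazard rate of $X_{n:n}^{\lambda}$. With
$\Lambda_\lambda(t)=\sum_i\Lambda(\lambda_it)$ and
$S_\lambda(t)=\sum_i\psi(\lambda_it)$, we have
\begin{equation}
F_\lambda(t)=e^{-\Lambda_\lambda(t)},\qquad
tf_\lambda(t)=F_\lambda(t)S_\lambda(t),\qquad
th_\lambda(t)=\frac{S_\lambda(t)}{e^{\Lambda_\lambda(t)}-1}.
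\label{basic}
\end{equation}
The path of $F_\lambda,F_\theta$ is denoted by $P_{\lambda,\theta}$, and the
likelihood ratio by $L=f_\theta/f_\lambda$.

\begin{lemma}
\label{tools}
Let $F$ be admissible.
\begin{itemize}
\item[a)] The function $\sigma$ is continuous, increasing, concave and
subadditive on $[0,\infty)$. The function $\ell$ is decreasing,
$\ell(0+)=\gamma>0$, and $\ell(y/c)\leq c\,\ell(y)$ for $c\geq1$. In particular,
$1\leq\nu_n\leq n$ and $\nu_n\uparrow\gamma/\ell(1)$.
\item[b)] For every $\bl$ of length $n$,
$\sigma(\Lambda_\lambda(t))\leq S_\lambda(t)\leq n\sigma(\Lambda_\lambda(t)/n)$.
\item[c)] If $\mu>0$, $M=\ell(\Lambda(\mu))$ and $x\geq0$, then
$1-Mx\leq\Lambda(\mu e^x)/\Lambda(\mu)\leq e^{-Mx}$.
\item[d)] If $a<b$, then $\psi(at)/\psi(bt)$ increases to $(b/a)^\gamma$ as $t$
increases to infinity.
\item[e)] As $t\to\infty$, $-\log\bar F(t)/\log t\to\gamma$. Hence all moments
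of $F$ are finite if and only if $\gamma=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The decreasing function $\psi$ satisfies
$\int_1^\infty\psi(t)\,dt/t=\Lambda(1)<\infty$, so it tends to $0$, and
$\sigma(0+)=0$. Moreover, $\sigma'(y)=\kappa(\Lambda^{-1}(y))$ is nonnegative
and decreasing, with limit $\gamma$ at $0$. This gives a). Part b) follows from
subadditivity and Jensen's inequality, since
$S_\lambda(t)=\sum_i\sigma(\Lambda(\lambda_it))$.

For c), let $p(x)=\Lambda(\mu e^x)$. Then $p'(x)=-\psi(\mu e^x)$ is increasing
and $(\log p)'=-\ell(p)$ is decreasing. Compare $p$ and $\log p$ with their
tangents at $0$. Part d) follows from
\begin{equation}
\log\frac{\psi(at)}{\psi(bt)}=\int_a^b\kappa(xt)\,\frac{dx}{x}.
\label{kappa}
\end{equation}
Finally, $(\log p)'(x)\to-\gamma$ as $x\to\infty$, and $\bar F\sim\Lambda$ at
infinity, which gives e).
\end{proof}

One extra component turns weak majorization into majorization.

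\begin{lemma}
\label{pad}
Let $F$ be admissible, $\bl\lew\bt$ and $d=\sum_i\lambda_i-\sum_i\theta_i$. If
$T$ is at least as large as every coordinate of $\bl$ and $\bt$, then
$(\bl,T)\lem(\bt,T+d)$. As $T\to\infty$, the distribution functions, densities
and hazard rates of the maxima for the extended vectors converge pointwise to
those for $\bl$ and $\bt$.
\end{lemma}

\begin{proof}
Since $d\geq0$, the new coordinates are the largest ones, and they make the sums
equal. The convergence follows from (\ref{basic}), because $\Lambda$ and $\psi$
vanish at infinity.
\end{proof}

\section{Reverse hazard rate ordering results}
\label{sec:rh}

The result to be tested is Theorem 3.2 of \cite{KT:2015}, which we recall.

\begin{theorem}
\label{KT}
Suppose that $tr(t)$ is decreasing and $t^2r'(t)$ is increasing. Then
$\bl\lew\bt$ implies $X_{n:n}^{\lambda}\leq_{rh}X_{n:n}^{\theta}$.
\end{theorem}

In other words, $S_\lambda\leq S_\theta$, the ratio $F_\theta/F_\lambda$ is
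increasing, and $P_{\lambda,\theta}\in\mathcal R$. The next theorem determines
how much of $\mathcal R$ these paths fill.

\begin{theorem}
\label{main}
Let $F$ be admissible and $n\geq1$.
\begin{itemize}
\item[a)] For every $P\in\mathcal R$ there are vectors $\bl\lem\bt$ of length
$n$ with
\begin{equation*}
\rho(P,P_{\lambda,\theta})\leq\frac{45}{1+\log\nu_n}.
\end{equation*}
\item[b)] There is $P\in\mathcal R$ such that all vectors $\bl,\bt$ of length
$n$, ordered or not, satisfy
\begin{equation*}
\rho(P,P_{\lambda,\theta})\geq\frac{1}{800\,(1+\log\nu_n)}.
\end{equation*}
\end{itemize}
\end{theorem}

The idea is as follows. A block of identical components can be tuned to
contribute a prescribed amount to $\Lambda_\lambda(1)$. The size of the block
then controls how quickly this contribution disappears after time $1$. Blocks
whose speeds form a geometric progression act nearly one after another, and $n$
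components leave room for about $\log\nu_n$ speeds. Conversely, each large
oscillation of $L$ in the middle of the plot uses up a fixed factor of a
monotone function whose values there differ by a factor $O(\nu_n)$.

\medskip

\begin{proof}[Proof of a)]
Let $k=\lfloor\log\nu_n/\log8\rfloor$. If $k<20$, the asserted bound exceeds $1$
and we may take $\bl=\bt$. If $k\geq20$, then
$1+\log\nu_n\leq1+(k+1)\log8\leq9k/4$, so it suffices to achieve the distance
$20/k$. Note that $n\geq\nu_n\geq8^k$.

\emph{Step 1: discretization.} Let $P=(u,v)$. For $1\leq j\leq k$, put
\begin{equation*}
u_j=u(j/k),\qquad v_j=v(j/k),\qquad
q_j=\max_{j\leq i\leq k}2^{j-i}\frac{v_i}{u_i},\qquad \tilde v_j=q_ju_j .
\end{equation*}
We have $u_j\geq1/k$, and the increments of $(u_j)$ and $(v_j)$ lie in
$[0,2/k]$. Also, $q_k=1$ and $q_{j-1}=\max(v_{j-1}/u_{j-1},q_j/2)$. Since
$v_j/u_j$ is increasing, it follows that $q_j/2\leq q_{j-1}\leq q_j$.
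Furthermore,
\begin{equation}
v_j\leq\tilde v_j\leq\max_{i=0,1,\ldots}2^{-i}(v_j+2i/k)\leq v_j+1/k.
\label{tilde}
\end{equation}
For $2\leq j\leq k$, define
\begin{equation*}
a_j=\log(u_j/u_{j-1})\in[0,\log3],\qquad b_j=\log(q_j/q_{j-1})\in[0,\log2].
\end{equation*}

\emph{Step 2: blocks.} Let $M_j=k^22^{k-j}\ell(1)$ for $1\leq j\leq k$, and let
$N_0=\lfloor n/(2k)\rfloor\geq n/(4k)$. We claim that for $2\leq j\leq k$ and
$c\in[0,2]$ there are a list $B(c,j)$ of at most $N_0$ scale parameters and a
function $\phi:[0,\infty)\to[0,1]$ such that, for $x\geq0$,
\begin{gather}
\Big|\sum_{\mu\in B(c,j)}\Lambda(\mu e^x)-c\,\phi(x)\Big|\leq k^{-2},
\label{block}\\
1-2M_jx\leq\phi(x)\leq e^{-M_jx}.
\label{shape}
\end{gather}
If $c<k^{-2}$, take the empty list and $\phi(x)=e^{-M_jx}$. Otherwise, Lemma
\ref{tools}a) gives $\ell(c)\leq k^2\ell(1)\leq M_j$ and, since $4^k\geq2k^3$,
\begin{equation*}
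\ell(c/N_0)\geq\ell(8k/n)\geq\frac{\nu_n\ell(1)}{8k}
\geq k^22^{k-2}\ell(1)\geq M_j .
\end{equation*}
Let $N\leq N_0$ be the least positive integer with $\ell(c/N)\geq M_j$. Then
$\ell(c/N)\leq2M_j$. This is clear if $N=1$, and otherwise it follows from
$\ell(c/N)\leq2\ell(c/(N-1))$. Let $B(c,j)$ consist of $N$ copies of
$\mu=\Lambda^{-1}(c/N)$, and let $\phi(x)=\Lambda(\mu e^x)/\Lambda(\mu)$. The
left side of (\ref{block}) vanishes, and (\ref{shape}) holds by Lemma
\ref{tools}c).

\emph{Step 3: the vectors.} Let ${\bm A}$ be the concatenation of the lists
$B(a_j,j)$, and ${\bm B}$ that of the lists $B(b_j,j)$, for $2\leq j\leq k$.
Together they have at most $2(k-1)N_0<n$ entries. Choose $T$ larger than all
these entries and such that $F(T)^n\geq1-1/k$. Complete ${\bm A}$ and
$({\bm A},{\bm B})$ to length $n-1$ with copies of $T$. The first vector is then
coordinatewise at least as large as the second. By Lemma \ref{pad}, for a
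suitable $d\geq0$, the following vectors of length $n$ satisfy $\bl\lem\bt$:
\begin{equation*}
\bl=({\bm A},T,\ldots,T),\qquad \bt=({\bm A},{\bm B},T,\ldots,T,T+d).
\end{equation*}

We treat both vectors at once. Let $G=F_\lambda$ and $w_j=u_j$, or let
$G=F_\theta$ and $w_j=\tilde v_j$. In both cases $w_k=1$, and the increments of
$(w_j)$ lie in $[0,\eta]$ with $\eta=3/k$. The numbers $c_j=\log(w_j/w_{j-1})$
equal $a_j$ or $a_j+b_j$, so they lie in $[0,2]$. The bounds (\ref{shape}) are
preserved by convex combinations. Hence there are functions $\phi_j$, with
values in $[0,1]$ and satisfying (\ref{shape}), such that
\begin{equation}
|G(e^x)-E(x)|\leq\frac3k\quad(x\geq0),\qquad\text{where }
E(x)=\exp\Big(-\sum_{j=2}^kc_j\phi_j(x)\Big).
\label{E}
\end{equation}
Indeed, the errors (\ref{block}) contribute at most $2/k$, and the coordinates
$T$ and $T+d$ at most $1/k$.

\emph{Step 4: the error at $k$ points.} Fix $1\leq J\leq k$ and put
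$x_J=1/M_J$, so that $M_jx_J=2^{J-j}$. For $j>J$ we have
$\phi_j(x_J)\geq1-2^{J+1-j}$. Set $w_j=1$ for $j>k$, and note that
$\log w_i=-\sum_{j>i}c_j$. By the inequality between geometric and arithmetic
means,
\begin{align*}
E(x_J)&\leq\exp\Big(-\sum_{j>J}c_j(1-2^{J+1-j})\Big)
=\prod_{i\geq1}w_{J+i}^{2^{-i}}\\
&\leq\sum_{i\geq1}2^{-i}(w_J+i\eta)=w_J+2\eta .
\end{align*}
For the opposite bound, let $0\leq i\leq J-2$. Then
$\phi_{J-i}(x_J)\leq e^{-2^i}\leq2^{-i-1}$. Since
$w_{j-1}c_j\leq w_j-w_{j-1}\leq\eta$, we also have
\begin{equation*}
w_Jc_{J-i}\leq\big(w_{J-i-1}+(i+1)\eta\big)c_{J-i}\leq(2i+3)\eta .
\end{equation*}
Using $\phi_j\leq1$ for $j>J$, we obtain
\begin{equation*}
E(x_J)\geq w_J\Big(1-\sum_{i=0}^{J-2}\frac{c_{J-i}}{2^{i+1}}\Big)
\geq w_J-\eta\sum_{i\geq0}\frac{2i+3}{2^{i+1}}=w_J-5\eta .
\end{equation*}
By (\ref{tilde}) and (\ref{E}), the point
$Z_J=(F_\lambda(e^{x_J}),F_\theta(e^{x_J}))$ is therefore within $19/k$ of
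$(u_J,v_J)$ in each coordinate.

\emph{Step 5: the whole path.} Write $P_{\lambda,\theta}=(\hat u,\hat v)$. Then
$\hat u(J/k)+\hat v(J/k)=u_J+v_J$. If $|\hat u(J/k)-u_J|>19/k$, one coordinate
of $(\hat u(J/k),\hat v(J/k))$ would be strictly larger than the corresponding
coordinate of $Z_J$, and the other strictly smaller. This is impossible, because
both points lie on $P_{\lambda,\theta}$. So $|u-\hat u|\leq19/k$ at
$0,1/k,\ldots,1$. The derivatives of $u$ and $\hat u$ lie in $[0,2]$, so
$u-\hat u$ has Lipschitz constant at most $2$. Hence
$\rho(P,P_{\lambda,\theta})\leq20/k$.
\end{proof}

\begin{proof}[Proof of b)]
Let $k$ be any integer with $2^k\geq16\nu_n$, and put $\delta=1/(8k)$. Let $P$
be the following polygonal path. It goes straight from $(0,0)$ to $(1/2,1/4)$.
It then takes, $k$ times, a step $(\delta,\delta)$ followed by a step
$(\delta,3\delta)$, which brings it to $(3/4,3/4)$. From there it follows the
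diagonal. Along this path $v\leq u$, and after the first segment all slopes are
at least $1$. Thus $v/u$ is increasing and $P\in\mathcal R$.

Suppose that $\rho(P,P_{\lambda,\theta})\leq\delta/20$. There are then times
$\tau_0<\cdots<\tau_{2k}$ at which $(F_\lambda,F_\theta)$ is within $\delta/20$,
in each coordinate, of the successive vertices from $(1/2,1/4)$ to $(3/4,3/4)$.
For $1\leq i\leq k$, Cauchy's mean value theorem gives
$s_i\in(\tau_{2i-2},\tau_{2i-1})$ and $s_i'\in(\tau_{2i-1},\tau_{2i})$ with
\begin{equation*}
L(s_i)\leq\frac{11}{9},\qquad L(s_i')\geq\frac{29}{11}>2L(s_i).
\end{equation*}
By (\ref{basic}), $L$ is the product of the increasing function
$U=F_\theta/S_\lambda$ and the decreasing function $S_\theta/F_\lambda$. Hence
$U(s_i')>2U(s_i)$ for every $i$, and
\begin{equation}
U(\tau_{2k})>2^kU(\tau_0).
\label{double}
\end{equation}

On the other hand, $\delta/20<0.01$, so
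$F_\theta(\tau_{2k})/F_\theta(\tau_0)\leq0.76/0.24<4$. Likewise,
$F_\lambda(\tau_0)\geq0.49>e^{-1}$ and $F_\lambda(\tau_{2k})\leq0.76<e^{-1/4}$.
Parts a) and b) of Lemma \ref{tools} give
\begin{equation*}
S_\lambda(\tau_0)\leq n\sigma(1/n)=\nu_n\sigma(1),\qquad
S_\lambda(\tau_{2k})\geq\sigma(1/4)\geq\sigma(1)/4 .
\end{equation*}
Thus $U(\tau_{2k})<16\nu_nU(\tau_0)$, contrary to (\ref{double}). We conclude
that $\rho(P,P_{\lambda,\theta})>1/(160k)$. It remains to take
$k=\lceil\log_2(16\nu_n)\rceil\leq5(1+\log\nu_n)$.
\end{proof}

We have not tried to optimize the two constants. Letting $n$ vary gives a
converse of Theorem \ref{KT}.

\begin{corollary}
\label{dense}
Let $F$ be admissible. The paths $P_{\lambda,\theta}$ with $\bl\lem\bt$, of
arbitrary common length, are dense in $\mathcal R$ if and only if all moments of
$F$ are finite. The same holds for $\bl\lew\bt$.
\end{corollary}

\begin{proof}
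These paths lie in $\mathcal R$ by Theorem \ref{KT}. If all moments are finite,
then $\nu_n\to\infty$ by Lemma \ref{tools}, and Theorem \ref{main}a) applies.
Otherwise $\nu_n$ is bounded, so a single $k$, and hence a single $P$, serves
for all $n$ in the proof of Theorem \ref{main}b).
\end{proof}

Consider any relation between two distributions that is defined by requiring
their path to lie in a given closed set. The usual stochastic, hazard rate,
reverse hazard rate and likelihood ratio orders are examples. Suppose that
majorization implies this relation between the maxima for all $n$, for just one
admissible baseline with all moments. By Corollary \ref{dense}, the relation
then holds for every reverse hazard rate ordered pair of continuous
distributions. In this sense the conclusion of Theorem \ref{KT} cannot be
improved, even for exponential components.

We now turn to the generalized gamma distribution.

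\begin{lemma}
\label{GG}
For $0<\beta\leq1$ and $\alpha>0$, the distribution $GG(\beta,\alpha)$ is
admissible, and $\ell(y)\sim\beta\log(1/y)$ as $y\to0$.
\end{lemma}

\begin{proof}
For these parameters, $tr(t)$ is decreasing and $t^2r'(t)$ is increasing by
\cite{Khaledi:2011}; see also Section 3 of \cite{KT:2015} and, for $\beta=1$,
\cite{Misra:2013}. The remaining condition is Lemma 4.3 of \cite{KT:2015} when
$\alpha\leq\beta$. For completeness we check it for all $\alpha$. In
\begin{equation*}
\frac1{\psi(t)}=\int_0^1x^{\alpha-1}\exp\{t^\beta(1-x^\beta)\}\,dx,
\end{equation*}
the integrand is log-convex in $\log t$. By H\"older's inequality so is the
integral, which means that $\kappa$ is increasing. Finally, as $t\to\infty$,
\begin{equation*}
\ell(\Lambda(t))=\frac{\psi(t)}{\Lambda(t)}\sim\frac{tf(t)}{\bar F(t)}
\sim\beta t^\beta\sim\beta\log\frac1{\Lambda(t)},
\end{equation*}
as claimed.
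\end{proof}

So $\nu_n$ is asymptotic to a multiple of $\log n$, and Theorem \ref{main} takes
the following form.

\begin{corollary}
Let $F$ be $GG(\beta,\alpha)$ with $\beta\leq1$. There are $c,C>0$, depending
only on $\alpha$ and $\beta$, such that for vectors of length $n\geq3$,
\begin{equation*}
\frac{c}{\log\log n}\leq\sup_{P\in\mathcal R}\ \inf_{\bl\lem\bt}
\rho(P,P_{\lambda,\theta})\leq\frac{C}{\log\log n}.
\end{equation*}
\end{corollary}

For these baselines, the number of components needed to imitate every reverse
hazard rate ordered pair within $\varepsilon$ is therefore doubly exponential in
$1/\varepsilon$.

\section{Likelihood ratio ordering results}
\label{sec:lr}

We now fix $n$ and measure the departure from the likelihood ratio order by
\begin{equation*}
D(\bl,\bt)=\sup_{0<s\leq t}\frac{L(s)}{L(t)}.
\end{equation*}
This quantity equals $1$ exactly when
$X_{n:n}^{\lambda}\leq_{lr}X_{n:n}^{\theta}$. Let $D_n^w$ and $D_n^m$ be its
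suprema over vectors of length $n$ with $\bl\lew\bt$ and $\bl\lem\bt$,
respectively. By Lemma \ref{pad},
\begin{equation}
D_{n-1}^w\leq D_n^m\leq D_n^w .
\label{sandwich}
\end{equation}

As in \cite{KT:2015}, who use Theorem 1.C.4 of \cite{Shaked:2007}, we pass to
the ratio $R=S_\theta/S_\lambda$ of reverse hazard rates. If $\bl\lew\bt$,
Theorem \ref{KT} and (\ref{basic}) give
\begin{equation}
R\geq1,\qquad L=\frac{F_\theta}{F_\lambda}\,R,\qquad
\frac{L(s)}{L(t)}\leq\frac{R(s)}{R(t)}\quad(s\leq t).
\label{R}
\end{equation}
In the proofs of upper bounds below, the coordinates of $\bl$ and $\bt$ are
arranged in increasing order.

\begin{theorem}
\label{upper}
Let $F$ be admissible. Then $D_n^w\leq n$ for all $n$, and $D_n^m\leq n-1$ for
$n\geq3$.
\end{theorem}

\begin{proof}
Let $\bl\lew\bt$ and $s\leq t$. Let $p\geq1$ be the number of indices with
$\theta_i\leq\lambda_1$, and put
\begin{equation*}
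Q(t)=\sum_{i=1}^p\frac{\psi(\theta_it)}{S_\lambda(t)}.
\end{equation*}
By Lemma \ref{tools}d), the reciprocal of each summand is decreasing, so $Q$ is
increasing. Since $\psi$ is decreasing, $Q\leq R\leq(n/p)Q$. Hence
$R(s)\leq(n/p)R(t)$, and the first claim follows from (\ref{R}).

Now let $\bl\lem\bt$ and $n\geq3$. If $p\geq2$, then $n/p\leq n-1$ and we are
done. If $p=1$, then $\theta_i>\lambda_1$ for $i\geq2$, while majorization gives
$\theta_n\geq\lambda_n$. Therefore
\begin{equation*}
\sum_{i=2}^n\psi(\theta_is)\leq(n-2)\psi(\lambda_1s)+\psi(\lambda_ns)
\leq(n-2)S_\lambda(s).
\end{equation*}
As $R(t)\geq\max(Q(s),1)$, we get $R(s)\leq Q(s)+n-2\leq(n-1)R(t)$.
\end{proof}

The tail of $F$ decides whether these bounds are sharp. We say that $F$ has a
\emph{Pareto tail} if $\bar F(t)\sim ct^{-\xi}$ as $t\to\infty$ for some
$c,\xi>0$.

\begin{theorem}
\label{tri}
Let $F$ be admissible.
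\begin{itemize}
\item[a)] If all moments of $F$ are finite, then $D_n^w=n$ for $n\geq2$ and
$D_n^m=n-1$ for $n\geq3$.
\item[b)] If $F$ has an infinite moment but no Pareto tail, then $D_n^w$ and
$D_n^m$ tend to infinity and are $O(n^\varepsilon)$ for every $\varepsilon>0$.
\item[c)] If $F$ has a Pareto tail, then $D_n^w$ and $D_n^m$ are bounded.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{sandwich}) and Theorem \ref{upper}, it is enough to consider $D_n^w$.
Put $N=n-1$. For $T\geq b$, the vectors
\begin{equation}
\bl=(a,\underbrace{T,\ldots,T}_{N}),\qquad
\bt=(a,\underbrace{b,\ldots,b}_{N})
\label{extremal}
\end{equation}
satisfy $\bl\lew\bt$. As $T\to\infty$, their likelihood ratio at $t$ tends to
$F(bt)^N\{1+N\psi(bt)/\psi(at)\}$. Take $a=1<b$ and compare the values at $s$
and at $t\to\infty$. By Lemma \ref{tools}d),
\begin{equation}
D_n^w\geq F(bs)^N\,\frac{1+N\psi(bs)/\psi(s)}{1+Nb^{-\gamma}}
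\qquad(b>1,\ s>0),
\label{lower}
\end{equation}
where $b^{-\infty}=0$. If $\gamma=\infty$, let $b\downarrow1$ and then
$s\to\infty$. The right side tends to $n$, which proves a).

From now on let $\gamma<\infty$, and put $g(t)=t^\gamma\psi(t)$. This function
is increasing because $\kappa\leq\gamma$. Also,
$t^\gamma\bar F(t)\sim t^\gamma\Lambda(t)\sim g(t)/\gamma$. By Lemma
\ref{tools}e), a Pareto tail must have $\xi=\gamma$. So $F$ has a Pareto tail
exactly when $g$ is bounded.

Suppose that $g$ is unbounded. Fix $s$ and take $b=\Lambda^{-1}(1/N)/s$, which
tends to infinity with $N$. Then
\begin{equation*}
F(bs)^N=e^{-1},\qquad N\psi(bs)=\ell(1/N)\to\gamma,\qquad
Nb^{-\gamma}=\frac{s^\gamma\ell(1/N)}{g(bs)}\to0 .
\end{equation*}
By (\ref{lower}), $\liminf_nD_n^w\geq\gamma/(e\psi(s))$. Letting $s\to\infty$
shows that $D_n^w\to\infty$.

It remains to prove the upper bounds. Fix $\varepsilon\in(0,1)$, choose $\tau$
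with $\kappa(\tau)\geq(1-\varepsilon)\gamma$, and put $K=1+\gamma/\psi(\tau)$.
Let $\bl\lew\bt$. We treat the two sides of $\tau/\lambda_1$ separately.

On $(0,\tau/\lambda_1]$ we have $S_\lambda\geq\psi(\tau)$. Since
$tS_\theta'\geq-\gamma S_\theta$ and $S_\lambda'\leq0$,
\begin{equation*}
\frac{tL'}{L}=S_\theta-S_\lambda+\frac{tS_\theta'}{S_\theta}
-\frac{tS_\lambda'}{S_\lambda}\geq\psi(\tau)(R-1)-\gamma .
\end{equation*}
Thus $L$ is increasing on any subinterval where $R\geq K$. Let
$s\leq t\leq\tau/\lambda_1$. If $R>K$ throughout $[s,t]$, then $L(s)\leq L(t)$.
Otherwise, let $s'$ be the first point of $[s,t]$ with $R(s')\leq K$. By
(\ref{R}),
\begin{equation*}
L(s)\leq L(s')\leq K\frac{F_\theta(s')}{F_\lambda(s')}
\leq K\frac{F_\theta(t)}{F_\lambda(t)}\leq KL(t).
\end{equation*}

Next let $\tau/\lambda_1\leq s\leq t$. Put
$w_i(t)=\psi(\theta_it)/\psi(\lambda_1t)$ and $W=\sum_iw_i\geq w_1\geq1$. The
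ratio $R/W=\psi(\lambda_1t)/S_\lambda(t)$ is increasing, so
$L(s)/L(t)\leq W(s)/W(t)$. If $\theta_i\leq\lambda_1$, then
$w_i(s)\leq w_i(t)$. If $\theta_i>\lambda_1$, then (\ref{kappa}) gives
\begin{equation*}
w_i(s)\leq(\lambda_1/\theta_i)^{(1-\varepsilon)\gamma}
\leq w_i(t)^{1-\varepsilon}.
\end{equation*}
By H\"older's inequality,
\begin{equation*}
W(s)\leq W(t)+n^\varepsilon W(t)^{1-\varepsilon}\leq(1+n^\varepsilon)W(t).
\end{equation*}
Combining the two ranges, we get $D_n^w\leq K(1+n^\varepsilon)$, which completes
b). If $g$ is bounded, then in the second range we also have
\begin{equation*}
\frac{w_i(s)}{w_i(t)}=\frac{g(\theta_is)}{g(\theta_it)}\,
\frac{g(\lambda_1t)}{g(\lambda_1s)}\leq\frac{\sup g}{g(\tau)}.
\end{equation*}
Hence $D_n^w\leq K\sup g/g(\tau)$, which is c).
\end{proof}

All three cases occur. Case a) contains $GG(\beta,\alpha)$ with $\beta\leq1$.
The baseline with $\psi(t)=t^{-1}\log(1+t)$ falls under b), and $F(t)=t/(1+t)$,
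for which $\psi(t)=1/(1+t)$, falls under c).

For Weibull baselines with shape at most one, Theorem 4.4 of \cite{TK:2015} says
that $D_2^m=1$, and those authors raise the case $n>2$. Together with Theorem
\ref{tri}a), this gives $D_n^m=n-1$ for all $n\geq2$. We do not determine
$D_2^m$ for a general admissible baseline.

The vectors (\ref{extremal}) are multiple-outlier vectors of the kind studied in
Theorem 4.6 of \cite{KT:2015}, which gives $D(\bl,\bt)=1$ when $b\leq a$.
Example 4.10 of \cite{TK:2015} shows numerically, for two Weibull components,
that the likelihood ratio order can fail when $b>a$. By the proof of Theorem
\ref{tri}a), for every admissible baseline with all moments, an arbitrarily
small excess of $b$ over $a$ already allows the worst failure that weak
majorization permits.

\section{Hazard rate ordering results}
\label{sec:hr}

The relation $X_{n:n}^{\lambda}\leq_{hr}X_{n:n}^{\theta}$ holds exactly when
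\begin{equation*}
H(\bl,\bt)=\sup_{t>0}\frac{h_\theta(t)}{h_\lambda(t)}
\end{equation*}
is at most $1$. Define $H_n^w$ and $H_n^m$ as the suprema of $H$ under weak
majorization and majorization. Lemma \ref{pad} and the inequality
$\bar F_\theta(t)=\int_t^\infty Lf_\lambda\geq L(t)\bar F_\lambda(t)/D(\bl,\bt)$
give
\begin{equation}
H_{n-1}^w\leq H_n^m\leq H_n^w\leq D_n^w .
\label{HD}
\end{equation}
We show first that the vectors (\ref{extremal}), with $T\to\infty$, are the
worst case for every admissible baseline. This reduces the problem from $2n$
parameters to two.

\begin{theorem}
\label{hazard}
Let $F$ be admissible, $n\geq2$ and $N=n-1$. Then
$H_n^w=\sup_{y>0,\,z\geq0}\Phi_N(y,z)$, where
\begin{equation*}
\Phi_N(y,z)=\left(1+\frac{N\sigma(z/N)}{\sigma(y)}\right)\frac{e^y-1}{e^{y+z}-1}.
\end{equation*}
\end{theorem}

\begin{proof}
For $y,z>0$, take $a=\Lambda^{-1}(y)$ and $b=\Lambda^{-1}(z/N)$ in
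(\ref{extremal}). By (\ref{basic}), $h_\theta(1)/h_\lambda(1)\to\Phi_N(y,z)$ as
$T\to\infty$. Since $\Phi_N$ is continuous at $z=0$, this proves the lower
bound.

Conversely, let $\bl\lew\bt$ and fix $t$. Put $y_i=\Lambda(\lambda_it)$,
$x_i=\Lambda(\theta_it)$, $y=\sum_iy_i$ and $x=\sum_ix_i$. Both sequences are
decreasing, and
\begin{equation*}
th_\lambda(t)=\frac{\sum_i\sigma(y_i)}{e^y-1},\qquad
th_\theta(t)=\frac{\sum_i\sigma(x_i)}{e^x-1}.
\end{equation*}
The function $\Lambda$ is decreasing and convex, since $-\Lambda'(t)=\psi(t)/t$
is positive and decreasing. Such functions turn weak supermajorization into weak
submajorization \citep[Theorem 5.A.2]{Marshall:2011}, that is,
\begin{equation}
y_1+\cdots+y_j\leq x_1+\cdots+x_j\qquad(1\leq j\leq n).
\label{sub}
\end{equation}

Suppose that $y\leq x_1$. The function $\sigma(y)/(e^y-1)=\ell(y)\,y/(e^y-1)$ is
decreasing, so Lemma \ref{tools}b) gives
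$th_\lambda(t)\geq\sigma(x_1)/(e^{x_1}-1)$. By concavity,
$\sum_i\sigma(x_i)\leq\sigma(x_1)+N\sigma((x-x_1)/N)$. Hence
$h_\theta(t)/h_\lambda(t)\leq\Phi_N(x_1,x-x_1)$.

Suppose that $y>x_1$. Define $v_1,\ldots,v_n$ by
\begin{equation*}
v_1+\cdots+v_j=\min(x_1+\cdots+x_j,\,y)\qquad(1\leq j\leq n).
\end{equation*}
This sequence is decreasing, $v_1=x_1$, and $0\leq v_i\leq x_i$. By (\ref{sub})
it majorizes $(y_1,\ldots,y_n)$, so $\sum_i\sigma(v_i)\leq\sum_i\sigma(y_i)$.
Subadditivity and concavity now give
\begin{equation*}
\sum_{i=1}^n\sigma(x_i)\leq\sum_{i=1}^n\sigma(v_i)+\sum_{i=2}^n\sigma(x_i-v_i)
\leq\sum_{i=1}^n\sigma(y_i)+N\sigma\Big(\frac{x-y}{N}\Big).
\end{equation*}
Since $\sum_i\sigma(y_i)\geq\sigma(y)$, we get
$h_\theta(t)/h_\lambda(t)\leq\Phi_N(y,x-y)$.
\end{proof}

\begin{corollary}
Let $F$ be admissible. Then $H_n^w$ and $H_n^m$ tend to infinity if all moments
of $F$ are finite, and are bounded otherwise. For $GG(\beta,\alpha)$ with
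$\beta\leq1$, both have exact order $\log n$.
\end{corollary}

\begin{proof}
By (\ref{HD}) we need only consider $H_n^w$. The lower bounds follow from
$\Phi_N(1,1)=(1+\nu_N)/(e+1)$ and Lemmas \ref{tools} and \ref{GG}.

For the upper bounds, note that $e^{y+z}-1\geq ze^y$ and that
$\sigma(y)\geq\sigma(1)\min(y,1)\geq\sigma(1)(1-e^{-y})$. Therefore, for $z>0$,
\begin{equation*}
\Phi_N(y,z)\leq1+\ell(z/N)/\ell(1)\leq1+\gamma/\ell(1),
\end{equation*}
which settles the case $\gamma<\infty$. The same estimate gives
$\Phi_N(y,z)\leq1+\nu_N$ for $z\geq1$. In the generalized gamma case, Lemma
\ref{GG} shows that $\ell(z)$ lies between two positive multiples of
$1+\log(1/z)$ on $(0,1]$. So there is $C\geq1$ with
$\ell(z/N)\leq C(1+\log N)\ell(z)$ for $z\leq1$. For such $z$,
\begin{equation*}
\Phi_N(y,z)\leq C(1+\log N)\Phi_1(y,z)\leq2C(1+\log N),
\end{equation*}
because $\Phi_1\leq H_2^w\leq2$ by (\ref{HD}) and Theorem \ref{upper}.
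\end{proof}

For Weibull baselines we can identify the leading constant.

\begin{theorem}
\label{weibull}
Let $F(t)=1-e^{-t^\beta}$ with $0<\beta\leq1$. For $n\geq2$,
\begin{equation*}
\frac{1+\log(n-1)}{e}\leq H_n^w\leq2+\frac{\log(n-1)}{e}.
\end{equation*}
Consequently, $H_n^w$ and $H_n^m$ are both $e^{-1}\log n+O(1)$.
\end{theorem}

\begin{proof}
Put $x=x(y)=-\log(1-e^{-y})$. Then $\sigma(y)=\beta x(e^y-1)$. The factor
$\beta$ cancels in $\Phi_N$, so we take $\beta=1$.

As $y\to\infty$ we have $xe^y\to1$, and so
$\Phi_N(y,1)\to(1+\ell(1/N))/e$. Since $\ell(y)\geq x(y)\geq\log(1/y)$, the
lower bound follows from Theorem \ref{hazard}.

For the upper bound, $\sigma'(y)=xe^y-1$ gives
\begin{equation*}
-y\ell'(y)=\ell(y)-\sigma'(y)=1+x\Big(\frac{e^y-1}{y}-e^y\Big)\leq1 .
\end{equation*}
Hence $\ell(z/N)\leq\ell(z)+\log N$, that is,
$N\sigma(z/N)\leq\sigma(z)+z\log N$. With $p=e^{-y}=1-e^{-x}$, this yields
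\begin{equation*}
\Phi_N(y,z)\leq\Phi_1(y,z)+\frac{pz}{x(e^z-p)}\log N .
\end{equation*}
As $\Phi_1\leq2$, it remains to show that the coefficient of $\log N$ is at most
$1/e$. Equivalently, we need
\begin{equation}
\frac px\,(x+ez)\leq e^z .
\label{last}
\end{equation}
If $x\geq e$, the left side is at most $1+z$. Let $x\leq e$. The function
$p/x=\int_0^1e^{-xs}\,ds$ is log-convex in $x$, equals $1$ at $x=0$, and is less
than $1/e$ at $x=e$. So $p/x\leq e^{-x/e}$. Applying $ew\leq e^w$ with
$w=x/e+z$ now gives (\ref{last}). The statement about $H_n^m$ follows from
(\ref{HD}).
\end{proof}

The case $\beta=1$ gives the size of the phenomenon found by \cite{Boland:1994}.
Spreading out the rates of $n$ exponential components, with their sum fixed,
lengthens the life of a parallel system in the reverse hazard rate order. Yet it
can multiply the hazard rate of the system at some time by $e^{-1}\log n+O(1)$,
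and by no more.

\end{document}
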